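\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}

\title{The Exact Arithmetic Cost of Statistical Efficiency\\ in Sketched Least-Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketching a least-squares problem from $n$ rows to $r$ rows typically inflates the prediction error by a factor of order $n/r$. This is known to be unavoidable for sketches that ignore the $n\times p$ design matrix. A sketch that depends on the design can be fully efficient with only $p$ rows, so for such sketches the real constraint is computation. We determine the resulting tradeoff, including its leading constant. If the sketch may depend on the design in any way, but must be applied to a vector with $m$ arithmetic operations, then its minimax prediction efficiency is
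\[
\frac{1}{1-e^{-(2+o(1))R}},\qquad R=\frac{m\log(n+m)}{np},
\]
whenever $p\gg\log n$, $p^2\log^2 n\ll m\ll np$ and $p\le r\le m/p$. The worst-case error over all responses obeys the same formula. The upper bound holds for every design. The lower bound is unconditional, and it holds for all linear circuits, with arbitrary depth and arbitrary real coefficients. For $m\ge n$, we show that nonlinear programs of the same size over a finite instruction set do no better.
\end{abstract}

\section{Introduction}

Sketching algorithms give up some accuracy in order to save arithmetic. For least-squares (LS), the rate of exchange is very favorable if accuracy is measured by the value of the objective. Raskutti and Mahoney~\cite{RM} showed that it is much less favorable if accuracy is measured by prediction error in a linear model. They also showed that a sketch adapted to the design can, on special designs, do far better than the standard ones. This raises the question of how statistically efficient a fast sketch can be when it is allowed to use the design in the best possible way. In this paper, we answer that question with matching upper and lower bounds.

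\subsection{Overview of the problem}

Let $X\in\R^{n\times p}$ have rank $p<n$, and let $Y\in\R^n$. A sketching matrix $S\in\R^{r\times n}$ replaces $\beta_{OLS}=X^\dagger Y$ by
\[
\beta_S=(SX)^\dagger SY .
\]
In the linear model
\begin{equation}\label{eq:model}
Y=X\beta+\epsilon,\qquad \E[\epsilon]=0,\qquad \E[\epsilon\epsilon^T]=I,
\end{equation}
the \emph{prediction efficiency} (PE) is the ratio of the mean-squared prediction errors of $\beta_S$ and $\beta_{OLS}$. Smaller values are better. As in~\cite{RM}, the matrix $S$ may depend on $X$ but not on $Y$.

With this freedom, the number of rows does not limit the PE, since $S=X^T$ has $p$ rows and returns $\beta_{OLS}$. That sketch is of no use only because it is as expensive as the original problem. We therefore fix the number $m$ of arithmetic operations used to compute $y\mapsto Sy$. Applying $S$ to each column of $(X,Y)$ then takes $m(p+1)$ operations, and solving the sketched problem takes $O(rp^2)$. We ask for the best PE that can be guaranteed on every design with this budget.

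\subsection{Prior results}

Leverage-score sampling, Hadamard projections and sparse projections approximate the LS objective to small relative error with $r\ll n$ rows~\cite{DMM,DMMS,CW}. For rescaled leverage-score sampling and for random projections, Raskutti and Mahoney~\cite{RM} bounded the PE by $O(n/r)$, up to a logarithmic factor in the Hadamard case. For sampling without rescaling, they obtained $O(k/r)$ when the leverage is concentrated on $k$ rows. Every design has a subset of $r$ rows with PE at most $(n-p+1)/(r-p+1)$~\cite{AB,DW}.

Pilanci and Wainwright~\cite{PW} proved a lower bound of order $n/r$ under the condition $\|\E[S^T(SS^T)^{-1}S]\|_{op}=O(r/n)$. Dobriban and Liu~\cite{DL} found the limiting PE of several standard sketches. Recently, Epperly and Webber~\cite{EW} proved that a random orthonormal matrix is exactly minimax among sketches that do not depend on the data. These results charge for rows, and they concern sketches that use little or no information about $X$. We know of no earlier lower bound that covers all fast design-dependent sketches.

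\subsection{Our approach and main results}

In Section~\ref{sec:framework}, we add a model of computation to the framework of~\cite{RM}. Our main structural result is that, with $N=n+m$, the sketches computable in $m$ operations have at most roughly $N^{m+r}$ essentially different row spaces, even though their coefficients are arbitrary real numbers. Each operation can thus convey about $\log N$ nats about the design, for a total of
\[
R=\frac{m\log N}{np}
\]
nats per entry. (All logarithms are natural unless a base is shown.) A Gaussian source described at rate $R$ has relative distortion $e^{-2R}$, which suggests that the best PE is $1/(1-e^{-2R})$.

In Section~\ref{sec:main}, we prove that this is the minimax value (Theorem~\ref{thm:main}). For the upper bound, we construct a sketch that attains it on every design, and in every direction of the parameter space (Theorem~\ref{thm:upper}). For the lower bound, we show that a Gaussian design is hard for all cheap sketches at once (Theorem~\ref{thm:lower}). We then extend the lower bound to estimators that process $Y$ nonlinearly (Theorem~\ref{thm:nonlinear}). Section~\ref{sec:discussion} gives a brief discussion, and the appendix contains all proofs.

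\subsection{Additional related work}

Lower bounds by counting circuits go back to Shannon~\cite{Sha}. Lupanov~\cite{Lup}, Nechiporuk~\cite{Nec} and Pippenger~\cite{Pip} developed matching constructions for the exact computation of Boolean and integer matrices; see also the mailman algorithm~\cite{LZ}. The logarithmic saving, and the idea of precomputing combinations on both the input and the output side, come from that literature.

The closest earlier construction is the \emph{linear computation coding} of M\"uller, G\"ade and Bereyhi~\cite{MGB}. They approximate a matrix by a product of cheap factors, and they use rate-distortion theory to analyze the mean-squared error for Gaussian targets and codebooks. Their analysis anticipates the exponential form of our answer. It does not give a converse for general circuits, or the spectral-norm guarantee for every matrix that we need here.

We also borrow three standard devices. The first is repeated encoding of a residual, as in~\cite{VST,MGB}. The second is the rank bound for tensor powers of a Gram matrix~\cite{Alon}. The third is resampling from the posterior of a planted model, used for example in~\cite{MNSZ}.

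\section{General framework and structural results}\label{sec:framework}

In this section, we define the criteria and the cost of a sketch. We then relate both to the row space of $S$.

\subsection{A statistical-computational framework}

We use the three criteria of~\cite{RM}, taking a supremum over $\beta$ in the two statistical ones.
\begin{itemize}
\item The prediction efficiency is $C_{PE}(S)=\sup_\beta \E\|X(\beta_S-\beta)\|_2^2/p$.
\item The residual efficiency (RE) is $C_{RE}(S)=\sup_\beta \E\|Y-X\beta_S\|_2^2/(n-p)$.
\item The worst-case (WC) error is $C_{WC}(S)=\sup_{Y}\|Y-X\beta_S\|_2^2/\|Y-X\beta_{OLS}\|_2^2$, where $Y$ ranges over vectors outside the column space of $X$.
\end{itemize}
Expectations are over $\epsilon$ in~\eqref{eq:model}. The denominators $p$ and $n-p$ are the corresponding risks of $\beta_{OLS}$.

A \emph{linear circuit} has inputs $y_1,\dots,y_n$ and a sequence of gates. Each gate computes $u+v$, $u-v$ or $\theta u$, where $u,v$ are inputs or earlier gates and $\theta$ is any real constant. The outputs are designated inputs or gates. We write $\cS(m,r)$ for the set of matrices $S$ with at most $r$ rows such that $y\mapsto Sy$ has a circuit with at most $m$ gates.

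For example, row sampling needs no gates without rescaling and $r$ gates with it. The sparse projection of~\cite{CW} needs about $n$ gates, a Hadamard projection needs $O(n\log n)$, and $X^T$ needs at most $2np$. We study the minimax value
\[
C^*_{PE}(m,r)=\sup_X\ \inf_{S\in\cS(m,r)}C_{PE}(S),
\]
and we define $C^*_{RE}$ and $C^*_{WC}$ in the same way. The sketch is chosen after the design, and there is no charge for finding it.

\subsection{Structural results on sketching matrices}

Let $U\in\R^{n\times p}$ be an orthonormal basis for the column space of $X$. Let $\Pi_S^U=U(SU)^\dagger S$ be the oblique projection of~\cite{RM}, and let $P_S$ be the orthogonal projection onto the row space of $S$. The first lemma is largely a reformulation of Lemma~1 of~\cite{RM}.

\begin{lemma}\label{lem:criteria}
If $\rank(SU)<p$, all three criteria are infinite. Otherwise,
\[
\frac{p}{\|P_SU\|_F^2}\ \le\ C_{PE}(S)=\frac{\|\Pi^U_S\|_F^2}{p}\ \le\ \|\Pi_S^U\|_{op}^2=C_{WC}(S),
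\]
and $C_{RE}(S)=1+(C_{PE}(S)-1)/(n/p-1)$. In this case, the $p$-row sketch $S'=U^TP_S$, whose rows are linear combinations of those of $S$, has $C_{WC}(S')=1/\lambda_{\min}(U^TP_SU)$.
\end{lemma}

The second lemma bounds the number of row spaces available at a given cost. Throughout, $N=n+m$ and
\[
B(\eta)=80\,\frac{N}{\eta^2}\log\frac{N}{\eta^2}.
\]

\begin{lemma}\label{lem:net}
Let $r\ge1$ and $0<\eta\le1/2$. The set $\{P_S:S\in\cS(m,r)\}$ contains an $\eta$-net, in operator norm, with at most $B(\eta)^{m+r}$ elements.
\end{lemma}

We make three comments on these lemmas.
\begin{itemize}
\item Our $C_{WC}$ requires one sketch to work for all $Y$ at once, and so it dominates $C_{PE}$. The familiar WC bounds of the form $1+O(p/r)$, including those in~\cite{RM}, should be read as holding for each fixed $Y$, with good probability over $S$.
\item For Gaussian noise, the lower bound $p/\|P_SU\|_F^2$ applies to every estimator based on $(X,SY)$. Indeed, generalized least-squares is minimax in that experiment, and its risk is $\tr[(U^TP_SU)^{-1}]\ge p^2/\|P_SU\|_F^2$.
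\item Lemma~\ref{lem:net} does not follow from rounding the constants, since a deep circuit can be extremely sensitive to them. The proof instead uses the fact that every minor of $S$ is affine in each constant separately.
\end{itemize}

\section{Main theoretical results}\label{sec:main}

We consider sequences of problems with $n\to\infty$ and
\begin{equation}\label{eq:regime}
\frac{p}{\log n}\to\infty,\qquad \frac{m}{p^2\log^2n}\to\infty,\qquad \frac{m}{np}\to0 .
\end{equation}
Up to logarithmic factors, the total cost $mp$ then ranges from that of solving a $p\times p$ system to that of solving the full problem. We also take $p\le r\le m/p$, so that solving the sketched problem is no more expensive, in order, than forming it. Recall that $R=m\log N/(np)$.

\begin{theorem}\label{thm:main}
Under~\eqref{eq:regime}, and for $p\le r\le m/p$, each of $C^*_{PE}(m,r)$ and $C^*_{WC}(m,r)$ equals
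\[
\frac{1}{1-e^{-(2+o(1))R}} .
\]
Moreover, $C^*_{RE}(m,r)=1+\frac{p}{n-p}\big(e^{(2+o(1))R}-1\big)^{-1}$.
\end{theorem}

The rate $R$ may tend to zero, stay bounded, or diverge. Within the range~\eqref{eq:regime}, the theorem has the following consequences.
\begin{itemize}
\item If $R\to0$, then $C^*_{PE}\sim np/(2m\log N)$. Spending the same budget on $r=m/p$ sampled rows gives $n/r=np/m$. Thus the best use of the design improves on the $n/r$ law by a factor of exactly $(2+o(1))\log N$. For example, with $m=n$ operations the optimal PE is $(1+o(1))\,p/(2\log n)$.
\item To reach a fixed efficiency $\kappa>1$, the necessary and sufficient number of operations is
\[
m=(1+o(1))\,\frac{np}{2\log(np)}\,\log\frac{\kappa}{\kappa-1}.
\]
\item The usual algorithmic guarantee is limited too. Suppose that for each design, a random $S\in\cS(m,r)$ satisfies $\E_S\|Y-X\beta_S\|_2^2\le(1+\gamma)\|Y-X\beta_{OLS}\|_2^2$ for each fixed $Y$. Averaging over~\eqref{eq:model} gives $1+\gamma\ge C^*_{RE}$. When $R\to0$, this says that $\gamma\ge(1-o(1))\,p^2/(2m\log N)$.
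\end{itemize}

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
For each $0<\delta\le1/100$ there is a constant $C_\delta$ with the following property. If $p\ge C_\delta\log n$ and $C_\delta\, p^2\log^2n\le m\le np$, then for every $X$ there is $S\in\cS(m,p)$ with
\[
C_{PE}(S)\le C_{WC}(S)\le\frac{1}{1-e^{-(2-50\delta)R}} .
\]
\end{theorem}

No assumption is made on the leverage scores. The sketch is built from rank-one pieces. To make one piece, we choose a row of $U$ and a block of $O(\log N)$ columns by a variant of leverage-score sampling. We draw a Gaussian vector $c$ on that block, conditioned to be unusually well aligned with the chosen row. We then draw further rows from the posterior distribution given $c$. Each of them is aligned with $c$ just as the first one is, and each costs a single addition to include. When $m\gg n$, a Hadamard transform first \emph{enlarges} the pool of rows from $n$ to nearly $m$.

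The proof also shows that every $A\in\R^{p\times n}$ has an approximation $\hat A\in\cS(m,p)$ with $\|A-\hat A\|_{op}\le e^{-(1-25\delta)R}\|A\|_{op}$.

\subsection{Lower bounds}

Write $\KL(\alpha,\rho)=\alpha\log\frac\alpha\rho+(1-\alpha)\log\frac{1-\alpha}{1-\rho}$. The next result holds for all problem sizes.

\begin{theorem}\label{thm:lower}
Let $p\le r<n$, $m\ge0$ and $0<\eta\le1/2$. Let $\rho\in(r/n,1)$ solve
\[
\KL\Big(\frac rn,\rho\Big)=\frac{2(m+r)\log(3B(\eta))}{np}.
\]
If $X$ has i.i.d.\ standard Gaussian entries, then with probability at least $1-2\cdot3^{-(m+r)}$, every $S\in\cS(m,r)$ satisfies
\[
C_{WC}(S)\ge C_{PE}(S)\ge\frac{p}{\|P_SU\|_F^2}\ge\frac{1}{(1+8\eta)^2\rho}.
\]
\end{theorem}

The bound holds for all $S$ simultaneously, so it covers randomized, optimized and learned sketches. Taking $\eta=1/\log N$ gives two consequences. First, if $p\gg\log n$ and $m\log N=o(rp)$, then $C_{PE}\ge(1-o(1))\,n/r$. This is the $n/r$ law with constant one, and with a bound on cost in place of the condition of~\cite{PW}. Second, if $mp+rp^2=o(np^2/\log n)$, then $C_{PE}\to\infty$. Hence a sketch that is applied column by column and has bounded PE on every design saves at most a logarithmic factor over the $np^2$ operations of a direct solver.

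\subsection{Nonlinear estimators}

Raskutti and Mahoney~\cite{RM} ask what happens when the sketch may depend on $Y$. The estimator is then nonlinear in $Y$, so we consider general straight-line programs.

A \emph{library} is a finite set of measurable functions of one or two real variables. It may depend on $(n,p,m)$ but not on $X$. A \emph{program of size $m$} is a sequence of at most $m$ instructions, each of which applies a library function to coordinates of $Y$ or to earlier results. It defines estimators $\hat\beta=G\varphi(Y)$, where $\varphi(Y)$ lists at most $m/p$ of the inputs and results, and $G$ is any real matrix. The program and $G$ may depend on $X$ in any way.

\begin{theorem}\label{thm:nonlinear}
Assume~\eqref{eq:regime}, $m\ge n$ and $\epsilon\sim\mathcal N(0,I)$. If the library has at most $N$ functions of one variable and $N^{o(1)}$ functions of two variables, then
\[
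\sup_X\ \inf_{\hat\beta}\ \sup_\beta\ \frac{\E\|X(\hat\beta-\beta)\|_2^2}{p}\ \ge\ \frac{1}{1-e^{-(2+o(1))R}},
\]
where the infimum is over estimators given by programs of size $m$. Equality holds for a suitable such library containing only linear functions.
\end{theorem}

A library may contain products, quotients, comparisons, and multiplication by constants of about $\log_2N$ bits. The theorem shows that, at a given program size, none of these improves on a linear sketch. Note that the size accounts for all information about $X$ held in the program. There is no separate memory from which rows of $X$ can be fetched.

\section{Discussion and conclusion}\label{sec:discussion}

We have determined the best statistical efficiency that a design-dependent sketch can guarantee at a given arithmetic cost. The answer is governed by the Gaussian distortion-rate function, with each operation worth $\log(n+m)$ nats. The statistical criterion depends on the Frobenius norm of $\Pi_S^U$ and the worst-case criterion on its spectral norm, yet their minimax values obey the same formula.

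Our model has two limitations. First, the construction uses $U$, so it saves time only when one design serves many responses. Second, the lower bound concerns the cost per vector. It does not restrict fast matrix multiplication across the columns of $X$. Nor does it restrict iterative methods such as~\cite{PW}, which spend at least order $np$ operations on $Y$ but do not repeat that work for each column of $X$.

Finally, Theorem~\ref{thm:lower} gives a bound for every pair $(m,r)$. We do not know whether its constant is attained when $rp$ is of the same order as $m\log N$.

\appendix

\section{Proofs of the structural results}

\subsection{Proof of Lemma~\ref{lem:criteria}}

If $\rank(SU)<p$, move $\beta$ to infinity along a nonzero vector in the kernel of $SX$. This leaves $\beta_S$ unchanged and makes all three criteria diverge.

Otherwise, let $A=(SU)^\dagger S$. Then $AU=I$, $AP_S=A$, $\Pi_S^U=UA$ and $X\beta_S=UAY$. Hence $X(\beta_S-\beta)=UA\epsilon$ and $C_{PE}=\|A\|_F^2/p$. With $e=(I-UU^T)Y$, we have
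\[
\|Y-X\beta_S\|_2^2=\|e\|_2^2+\|Ae\|_2^2,\qquad A(I-UU^T)A^T=AA^T-I .
\]
Taking a supremum gives $C_{WC}=\|A\|_{op}^2$, and taking an expectation gives the formula for $C_{RE}$. The inequalities follow from $\|A\|_F^2\le p\|A\|_{op}^2$ and $p=\tr(AP_SU)\le\|A\|_F\|P_SU\|_F$. For $S'$, we have $A=(U^TP_SU)^{-1}U^TP_S$, so $AA^T=(U^TP_SU)^{-1}$. \qed

\subsection{Proof of Lemma~\ref{lem:net}}

The matrix $S=0$ contributes one point to the net. For any other $S$, delete dependent rows and unused gates, so that $S$ has full row rank $r'\le r$ and every gate feeds an output. The \emph{skeleton} of a circuit is the circuit with its constants left unspecified.

\paragraph{Counting skeletons.}
Describe the outputs in order by the following recursive rule. If a node is an input, or a gate that has already appeared, write the symbol ``old'' followed by its name. Gates are named in order of first appearance, so there are at most $N$ names. Otherwise, write the type of the gate ($+$, $-$ or $\times$) and then describe its arguments. This description determines the skeleton.

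Suppose there are $m_1$ gates of type $\pm$ and $m_2$ of type $\times$. The description has $r'+2m_1+m_2\le r+2m$ symbols, of which exactly $r'+m_1$ are ``old''. There are fewer than $\frac43\,4^{r+2m}$ strings of symbols. Each string determines $m_1$ and $m_2$, and corresponds to at most $N^{r+m_1}$ skeletons.

\paragraph{Covering one skeleton.}
Let $S(\theta)$, $\theta\in\R^{m_2}$, be the matrix computed by a fixed skeleton, and let $\Phi(\theta)$ be the vector of its $r'\times r'$ minors. As a function of one constant $\theta_j$, the matrix has the form $S_0+\theta_juv^T$. Here $v$ is the linear form entering that gate, and $u$ records the effect of the gate on the outputs. Therefore $\Phi$ is affine in each $\theta_j$. The tensor power $\Phi^{\otimes q}$ has degree at most $q$ in each variable, so its values lie in a space of dimension at most $(q+1)^{m_2}$.

Take $T$ values of $\theta$ at which $S(\theta)$ has full row rank and the projections are pairwise more than $\eta$ apart. Let $v_1,\dots,v_T$ be the corresponding unit vectors $\Phi/\|\Phi\|_2$. By the Cauchy--Binet formula, $|\langle v_a,v_b\rangle|$ is the product of the cosines of the principal angles between the two row spaces. The distance between the projections is the largest sine of these angles. Hence $\langle v_a,v_b\rangle^2\le1-\eta^2$ for $a\ne b$. The Gram matrix $\Gamma$ of the vectors $v_a^{\otimes q}$ therefore satisfies
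\[
T^2=(\tr\Gamma)^2\le\rank(\Gamma)\,\|\Gamma\|_F^2\le(q+1)^{m_2}\big(T+T^2e^{-q\eta^2}\big).
\]
Let $z=N/\eta^2\ge8$ and $q=\lceil4z\log z\rceil$. Then $q+1\le5z\log z\le z^3$, so $(q+1)^{m_2}e^{-q\eta^2}\le z^{3N-4N}\le1/2$. It follows that $T\le2(5z\log z)^{m_2}$.

A maximal separated set is an $\eta$-net. Summing over skeletons and using $N\le5z\log z$, we obtain a net of size at most
\[
1+\tfrac83\,4^{r+2m}N^r(5z\log z)^m\le(80z\log z)^{m+r}. \tag*{\qed}
\]

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Set
\[
\tau^2=2(1-\delta)\log N,\quad b=\Big\lceil\frac{\tau^2}{\delta^2}\Big\rceil,\quad d=\Big\lceil\frac{5b}\delta\Big\rceil,\quad K=\Big\lceil\frac{3\log N}{\delta^3}\Big\rceil,\quad M=\Big\lfloor\frac{(1-3\delta)m}{Kd}\Big\rfloor .
\]
The construction has $K$ rounds. Each round has $M$ rank-one pieces, and each piece involves $d$ rows and about $b$ columns.

Since $m\le np$, we have $\log N\le3\log n$ and $R\le\log N$. By taking $C_\delta$ large, we may assume that $n$ is as large as needed in terms of $\delta$, and that
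\[
p\ge b,\qquad M\ge p^2,\qquad KMd\ge(1-4\delta)m,\qquad 2Kp^2\le\delta m .
\]
We also put
\[
\nu=(1+20\delta)\frac{K}{2R},\qquad\text{and note that}\qquad \frac K{2R}\ge\frac{3}{2\delta^3}.
\]

\subsection{Enlarging the pool of rows}

\begin{lemma}\label{lem:frame}
There is a matrix $F\in\R^{n'\times n}$, with rows $f_1,\dots,f_{n'}$ and $N/(4\log^2N)\le n'\le N$, such that
\[
F^TF=I,\qquad\|f_i\|_2^2=\frac n{n'},\qquad|\langle f_i,f_{i'}\rangle|\le\frac\delta d\cdot\frac n{n'}\quad(i\ne i').
\]
A nonzero multiple of $F$ can be applied with at most $\delta m$ additions and subtractions.
\end{lemma}

\begin{proof}
If $n\ge N/(4\log^2N)$, take $F=I$. Otherwise $m\ge N/2$. Let $n'$ be a power of two between $N/(4\log^2N)$ and $N/(2\log^2N)$. Let $F$ consist of $n$ columns of the orthogonal Walsh--Hadamard matrix of order $n'$, sampled without replacement.

The two identities are immediate. For $i\ne i'$, the number $n'\langle f_i,f_{i'}\rangle$ is the sum over the sample of one of the $n'-1$ nonconstant Walsh functions. By Hoeffding's inequality~\cite{Hoe}, the probability that any of these sums exceeds $\delta n/d$ in absolute value is at most $2n'e^{-\delta^2n/(2d^2)}<1$. Fix a sample for which none does. Padding with zeros and using the fast transform costs at most $1+n'\log_2n'\le\delta m$ operations.
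\end{proof}

\subsection{One round}

\begin{lemma}\label{lem:round}
Let $V\in\R^{n\times p}$ have orthonormal columns. There is a random $Z\in\R^{n\times p}$ such that, for every unit vector $x$,
\[
\E Z=V,\qquad\E\|Zx\|_2^2\le\nu,\qquad\E\|V^TZx\|_2^2\le3 .
\]
After zero rows are discarded, a nonzero multiple of $Z^Ty$ can be computed from $Fy$ with at most $(1+\delta)Md$ gates.
\end{lemma}

\begin{proof}
\emph{Step 1: sampling probabilities.}
Partition the $p$ coordinates into blocks whose sizes lie between $b$ and $2b$. Write $x_j$ for the vector $x$ with all coordinates outside block $j$ set to zero, and let $w_{ij}=(V^Tf_i)_j$. Since $FV$ has orthonormal columns,
\begin{equation}\label{eq:iso}
\sum_i\langle w_{ij},x\rangle^2=\|x_j\|_2^2,\qquad\sum_{i,j}\|w_{ij}\|_2^2=p .
\end{equation}
Let $s_0^2=\delta b/n'$. Let $s_{ij}$ be the smallest number of the form $s_0(1+\delta)^k$, $k=0,1,\dots$, that is at least $\|w_{ij}\|_2$. Since $\|w_{ij}\|_2\le1$, the exponents satisfy $k\le1+\delta^{-1}\log N<b$. Also,
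\[
\sigma:=\sum_{i,j}s_{ij}^2\le(1+\delta)^2p+\delta p\le(1+4\delta)p .
\]
Define probabilities $\pi_{ij}=s_{ij}^2/\sigma$ and weights $\lambda_{ij}=\sigma/(\tau s_{ij})$. Note that $\pi_{ij}\lambda_{ij}^2=\sigma/\tau^2$ for all $i,j$.

\emph{Step 2: aligned Gaussian vectors.}
Let $g$ be a standard Gaussian vector supported on block $j$. Round each coordinate, independently and without bias, to one of the two nearest multiples of $\delta$. Let $Q_j$ be the law of the result.

If $w_{ij}=0$, let $Q_{ij}=Q_j$. Otherwise, define $Q_{ij}$ in the same way, but first condition $g$ on the event $\langle g,w_{ij}\rangle/\|w_{ij}\|_2>t_{ij}$. The threshold $t_{ij}\in\R$ is chosen so that the conditional mean of this coordinate is $\tau\|w_{ij}\|_2/s_{ij}$. That mean is at most $\tau$ and exceeds $t_{ij}$, so $t_{ij}<\tau$.

A truncated standard normal variable has variance at most one. Hence $Q_{ij}$ has mean $\tau w_{ij}/s_{ij}$, and
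\begin{equation}\label{eq:eij}
e_{ij}:=\E_{c\sim Q_{ij}}\langle c,x\rangle^2\le(1+\delta)\|x_j\|_2^2+\frac{\tau^2\langle w_{ij},x\rangle^2}{s_{ij}^2}.
\end{equation}
Similarly, $\E_{c\sim Q_j}\langle c,x\rangle^2\le(1+\delta)\|x_j\|_2^2$. Both laws are rounded by the same rule, so the likelihood ratio $L_{ij}=dQ_{ij}/dQ_j$ satisfies
\begin{equation}\label{eq:lr}
L_{ij}\le\frac1{\Prob(\mathcal N(0,1)>\tau)}=O(\tau N^{1-\delta})\le\frac{\delta n'}d .
\end{equation}

\emph{Step 3: one rank-one piece.}
Draw $(i_1,j)$ from $\pi$, and draw $c\sim Q_{i_1j}$. Then draw $i_2,\dots,i_d$ independently from the conditional law $\omega(\cdot\mid j,c)$ of $i_1$ given $(j,c)$. Given $(j,c)$, the indices $i_1,\dots,i_d$ are i.i.d., so each triple $(i_l,j,c)$ has the same law. Put
\[
a=\frac1d\sum_{l=1}^d\lambda_{i_lj}f_{i_l}.
\]
The piece $ac^T$ is unbiased, since
\[
\E[ac^T]=\sum_{i,j}\pi_{ij}\lambda_{ij}f_i\,\frac{\tau w_{ij}^T}{s_{ij}}=\sum_{i,j}f_iw_{ij}^T=F^TFV=V .
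\]

\emph{Step 4: second moments.}
By~\eqref{eq:iso}, \eqref{eq:eij} and $\tau^2/s_0^2\le\delta n'$,
\[
T:=\E\big[\lambda_{i_1j}^2\langle c,x\rangle^2\big]=\frac\sigma{\tau^2}\sum_{i,j}e_{ij}\le(1+2\delta)\frac{\sigma n'}{\tau^2}.
\]
Repeated indices are controlled by~\eqref{eq:lr} and $\sum_i\omega(i\mid j,c)=1$:
\[
T':=\E\big[\lambda_{i_1j}^2\langle c,x\rangle^2\,\mathbf 1\{i_2=i_1\}\big]
=\frac\sigma{\tau^2}\sum_j\E_{c\sim Q_j}\Big[\langle c,x\rangle^2\sum_iL_{ij}(c)\,\omega(i\mid j,c)\Big]
\le\frac{2\delta}d\cdot\frac{\sigma n'}{\tau^2}.
\]
Expand $\|a\|_2^2$ as a sum over pairs $(l,l')$. There are three kinds of terms: those with $l=l'$, those with $i_l\ne i_{l'}$, and those with $l\ne l'$ but $i_l=i_{l'}$. For the second kind, use Lemma~\ref{lem:frame} and $2\lambda\lambda'\le\lambda^2+\lambda'^2$. This gives
\[
\E\big[\|a\|_2^2\langle c,x\rangle^2\big]\le\frac n{n'}\Big(\frac Td+\frac{\delta T}d+T'\Big)\le(1+6\delta)\frac{n\sigma}{d\tau^2}.
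\]
Next, \eqref{eq:eij} implies $e_{ij}\le(2+\tau^2)\|x_j\|_2^2$. By convexity of the squared norm,
\[
\E\big[\|V^Ta\|_2^2\langle c,x\rangle^2\big]\le\frac\sigma{\tau^2}\sum_{i,j}\|V^Tf_i\|_2^2\,e_{ij}\le\frac{2+\tau^2}{\tau^2}\,\sigma p\le2p^2 .
\]
Let $Z$ be the average of $M$ independent copies of $ac^T$. Then $\E Z=V$ and $\E\|V^TZx\|_2^2\le1+2p^2/M\le3$. Finally,
\[
\E\|Zx\|_2^2\le1+(1+6\delta)\frac{n\sigma}{Md\tau^2}\le1+\frac{(1+6\delta)(1+4\delta)}{(1-4\delta)(1-\delta)}\cdot\frac K{2R}\le\nu .
\]

\emph{Step 5: cost.}
Up to a factor common to all pieces, $a^Ty$ is a sum of $d$ entries of $Fy$ with weights $(1+\delta)^{-k}$, $0\le k<b$. Grouping equal weights, we compute it with $d-1$ additions and at most $b$ multiplications. Multiplying by $c$ and adding to the running outputs takes at most $4b$ further gates. Each piece thus costs at most $d+5b\le(1+\delta)d$ gates.
\end{proof}

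The next lemma shows that one round captures a fraction of about $1/\nu$ of every direction, even after large gains are truncated.

\begin{lemma}\label{lem:gain}
Let $P$ be the orthogonal projection onto the column space of $Z$, and let $D=V^TPV$ and $t=3/(\delta\nu)$. The matrix $\tilde D=tD(D+tI)^{-1}$ satisfies $0\preceq\tilde D\preceq D$, $\tilde D\preceq tI$ and $\E\tilde D\succeq\frac{1-\delta}\nu I$.
\end{lemma}

\begin{proof}
The first two claims follow by diagonalizing $D$, as does the identity
\[
x^T\tilde Dx=\min_z\big\{\|PV(x-z)\|_2^2+t\|z\|_2^2\big\}.
\]
Since $Zx$ lies in the range of $P$, we have $\|Pu\|_2^2\ge2\langle u,Zx\rangle/\nu-\|Zx\|_2^2/\nu^2$ for every $u$. Substituting $u=V(x-z)$ and minimizing over $z$ gives
\[
x^T\tilde Dx\ge\frac2\nu\,x^TV^TZx-\frac{\|Zx\|_2^2}{\nu^2}-\frac{\|V^TZx\|_2^2}{t\nu^2}.
\]
For a unit vector $x$, Lemma~\ref{lem:round} shows that the right side has mean at least $(2-1-\delta)/\nu$.
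\end{proof}

\subsection{Combining the rounds}

Start from $W_0=U$. In round $k=0,\dots,K-1$, take a polar decomposition $W_k=V_k\Gamma_k^{1/2}$, where $\Gamma_k=W_k^TW_k$ and $V_k$ has orthonormal columns. Apply Lemmas~\ref{lem:round} and~\ref{lem:gain} to $V_k$, with fresh randomness, to obtain $Z_k$, $P_k$, $D_k$ and $\tilde D_k$. Set $W_{k+1}=(I-P_k)W_k$. Then
\[
\Gamma_{k+1}=\Gamma_k^{1/2}(I-D_k)\Gamma_k^{1/2}\preceq\Gamma_k^{1/2}(I-\tilde D_k)\Gamma_k^{1/2}.
\]

Let $q=\delta/t=\delta^2\nu/3\ge1$. The Araki--Lieb--Thirring inequality~\cite{Ara} states that $\tr[(\Gamma^{1/2}A\Gamma^{1/2})^q]\le\tr[\Gamma^qA^q]$ for $A,\Gamma\succeq0$ and $q\ge1$. Also, $(1-u)^q\le1-(1-\delta)qu$ for $0\le u\le t$. Since $A\mapsto\tr A^q$ is monotone on positive semidefinite matrices,
\[
\tr\Gamma_{k+1}^q\le\tr\big[\Gamma_k^q\big(I-(1-\delta)q\tilde D_k\big)\big].
\]
Take conditional expectations using Lemma~\ref{lem:gain}, and iterate. This gives $\E\tr\Gamma_K^q\le p\,e^{-(1-2\delta)qK/\nu}$. Our choice of $K$ ensures that $\log(2p)/q\le\delta K/\nu$. By Markov's inequality, with probability at least $1/2$,
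\begin{equation}\label{eq:residual}
\|\Gamma_K\|_{op}\le e^{-(1-3\delta)K/\nu}\le e^{-(2-50\delta)R}.
\end{equation}
The vectors $c$ have at most $m$ coordinates in total on their blocks, and each has second moment at most $2+\tau^2$. By Chebyshev's inequality, all of them are at most $\delta N/4$ in absolute value with probability $1-o(1)$. Fix an outcome on which this and~\eqref{eq:residual} both hold.

Let $S_0$ consist of the nonzero rows of $Z_0^T,\dots,Z_{K-1}^T$, scaled as in Lemmas~\ref{lem:frame} and~\ref{lem:round}. It has at most $Kp$ rows and costs at most $\delta m+(1+\delta)KMd\le(1-\delta)m$ gates. The columns of $U-W_K$ lie in its row space. Hence
\[
U^T(I-P_{S_0})U=W_K^T(I-P_{S_0})W_K\preceq\Gamma_K .
\]
The sketch $S=U^TP_{S_0}$ is obtained from $S_0$ with at most $2Kp^2\le\delta m$ further gates, so $S\in\cS(m,p)$. Lemma~\ref{lem:criteria} and~\eqref{eq:residual} complete the proof. \qed

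\medskip
For the matrix approximation mentioned after Theorem~\ref{thm:upper}, choose $U$ with $A=AUU^T$ and take $\hat A=AP_{S_0}$. We also record, for later use, that the constants in the circuit for $S_0$ lie in the set
\begin{equation}\label{eq:constants}
\{(1+\delta)^{-k}:k=0,\dots,b-1\}\cup\{\delta k:k\in\mathbb Z,\ |k|\le N/4\}.
\end{equation}
This set has at most $N$ elements and does not depend on $X$.

\section{Proofs of the lower bounds}

For $0<\alpha<\rho<1$ and $u=-\log(1-\rho)$, we use the inequalities
\begin{equation}\label{eq:kl}
(\sqrt\rho-\sqrt\alpha)^2\le\KL(\alpha,\rho)\le u,\qquad\KL(\alpha,\rho)\ge(1-\alpha)u-2\sqrt{\alpha u}.
\end{equation}
The first is the usual comparison with Hellinger distance, and the second is immediate from the definition. The third follows from $\rho\le u$, $(1-\alpha)\log(1-\alpha)\ge-\alpha$ and $1+\log z\le2\sqrt z$.

\begin{lemma}\label{lem:tail}
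Let $U$ be uniformly distributed among $n\times p$ matrices with orthonormal columns. Let $P$ be a fixed orthogonal projection of rank at most $r$, and let $\alpha=r/n<\rho<1$. Then
\[
\Prob\big(\|PU\|_F^2\ge\rho p\big)\le e^{-np\KL(\alpha,\rho)/2}.
\]
\end{lemma}

\begin{proof}
We may enlarge $P$ to have rank $r$. For every $A\succ0$, we have $\E\det(U^TAU)^{-n/2}=\det(A)^{-p/2}$. This is the normalization of the matrix angular central Gaussian density~\cite{Chi}. Take
\[
A=\frac\alpha\rho P+\frac{1-\alpha}{1-\rho}(I-P),
\]
so that $\log\det A=n\KL(\alpha,\rho)$. If $\|PU\|_F^2\ge\rho p$, then $\tr(U^TAU)\le p$, and so $\det(U^TAU)\le1$. Markov's inequality gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

For Gaussian $X$, the basis $U=X(X^TX)^{-1/2}$ is uniformly distributed. Write $\alpha=r/n$, $h=\KL(\alpha,\rho)$ and $H=B(\eta)^{m+r}$, so that $e^{-nph/2}=3^{-(m+r)}/H$. By Lemma~\ref{lem:net}, there are nets $\mathcal P_0$ and $\mathcal P_1$ at scales $\eta$ and $\eta/\sqrt n$, with $|\mathcal P_0|\le H$ and $|\mathcal P_1|\le H^2$. Here we used $B(\eta/\sqrt n)\le B(\eta)^2$.

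By Lemma~\ref{lem:tail}, except with probability $3^{-(m+r)}$, every $P_0\in\mathcal P_0$ satisfies $\|P_0U\|_F\le\sqrt{\rho p}$.

For $(P_0,P_1)\in\mathcal P_0\times\mathcal P_1$, let $P_{01}$ be the projection onto the sum of their ranges. It has rank at most $2r$. We claim that, except with probability $27^{-(m+r)}$, every pair satisfies $\|P_{01}U\|_F\le3.5\sqrt{\rho p}$. This is trivial if $3.5^2\rho\ge1$. Otherwise $\rho<1/12$, and~\eqref{eq:kl} gives $h\le4\rho/3$ and
\[
\KL(2\alpha,3.5^2\rho)\ge(3.5-\sqrt2)^2\rho\ge4\rho\ge3h .
\]
The claim follows from Lemma~\ref{lem:tail} and a union bound over at most $H^3$ pairs.

Now let $S\in\cS(m,r)$, and let $P_0$ and $P_1$ be the net points closest to $P_S$. Since
\[
P_S=P_0+(P_1-P_0)P_{01}+(P_S-P_1)
\]
and $\rho>1/n$, we obtain
\[
\|P_SU\|_F\le\sqrt{\rho p}+2\eta\cdot3.5\sqrt{\rho p}+\eta\sqrt{p/n}\le(1+8\eta)\sqrt{\rho p}.
\]
Lemma~\ref{lem:criteria} completes the proof. \qed

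\subsection{Proof of Theorem~\ref{thm:main}}

The upper bound follows from Theorem~\ref{thm:upper} by letting $\delta\to0$ slowly.

For the lower bound, the assumptions give $r=o(m)$, $R=o(\log N)$ and $\alpha=r/n\le R/\log N$. In particular, $\alpha=o(\min\{1,R\})$. Apply Theorem~\ref{thm:lower} with $\eta=e^{-3R}/\log N$. Then $\log(3B(\eta))=(1+o(1))\log N$, so $\KL(\alpha,\rho)=(2+o(1))R$. By~\eqref{eq:kl},
\[
-\log(1-\rho)=(2+o(1))R .
\]
For large $n$, it follows that $\rho/(1-\rho)\le e^{3R}-1\le3Re^{3R}$. Since $(1+8\eta)^2\le1+48\eta$,
\[
1-(1+8\eta)^2\rho\ge(1-\rho)\Big(1-\frac{144R}{\log N}\Big)=e^{-(2+o(1))R}.
\]
This is the required lower bound on $C^*_{PE}\le C^*_{WC}$. The formula for $C^*_{RE}$ follows from Lemma~\ref{lem:criteria}. \qed

\subsection{Proof of Theorem~\ref{thm:nonlinear}}

Let $r=\lfloor m/p\rfloor$, and let $\mathcal F$ be the set of maps $\varphi$ computed by programs of size $m$. Describe a program as in the proof of Lemma~\ref{lem:net}, recording also the library function used in each instruction. With $m_1$ binary and $m_2$ unary instructions, there are at most $N^{r+m_1}$ choices of names and $N^{m_2+o(m)}$ choices of functions. Hence $|\mathcal F|\le N^{(1+o(1))m}$.

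\paragraph{Choosing the design.}
For $\varphi\in\mathcal F$ and $y\in\R^n$, consider the vectors $\E[\epsilon\,g^T\varphi(y+\epsilon)]$, where $g$ ranges over the vectors for which $g^T\varphi(y+\epsilon)$ is square integrable. They form a subspace of $\R^n$ of dimension at most $r$. Let $P_{\varphi,y}$ be the projection onto it.

Let $U$ be uniform, and independently let $\beta\sim\mathcal N(0,N^2I)$. Condition on $(\beta,U\beta)$. Then each $P_{\varphi,U\beta}$ is fixed, and $U$ maps $\beta^\perp$ into $(U\beta)^\perp$ by a uniformly random isometry. The direction $\beta$ contributes at most $1$ to $\|P_{\varphi,U\beta}U\|_F^2$. The contribution of $\beta^\perp$ can only increase if we replace the subspace by its orthogonal projection onto $(U\beta)^\perp$. We may therefore apply Lemma~\ref{lem:tail} in dimensions $(n-1,p-1)$. With probability at least $1-1/N$,
\[
\max_{\varphi\in\mathcal F}\|P_{\varphi,U\beta}U\|_F^2\le1+(p-1)\rho,
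\]
where $\rho>r/(n-1)$ solves
\[
\KL\Big(\frac r{n-1},\rho\Big)=\frac{2\log(N|\mathcal F|)}{(n-1)(p-1)}.
\]
The maximum never exceeds $p$, so its expectation is at most $p\rho'$, where $1-\rho'=(1-1/N)(1-1/p)(1-\rho)$. Since $m\ge n$, we have $1/p=o(R)$. Together with~\eqref{eq:kl}, this gives $1-\rho'\ge e^{-(2+o(1))R}$. Fix $U$ for which the expectation over $\beta$ alone is at most $p\rho'$, and take $X=U$.

\paragraph{Bounding the risk.}
Let $\hat\beta=G\varphi(Y)$ have maximal risk $\kappa p<\infty$. Put $A(\beta)=\E_\epsilon[\hat\beta\epsilon^T]$. Its rows lie in the range of $P_{\varphi,U\beta}$, and Bessel's inequality gives $\|A(\beta)\|_F^2\le\kappa p$. By the Cauchy--Schwarz inequality,
\[
\E\langle\hat\beta,U^T\epsilon\rangle=\E_\beta\tr\big[A(\beta)P_{\varphi,U\beta}U\big]\le p\sqrt{\kappa\rho'} .
\]
On the other hand, $U^T\epsilon-\beta/N^2$ and $Y$ are jointly Gaussian and uncorrelated, hence independent. Therefore
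\[
\E\langle\hat\beta,U^T\epsilon\rangle=\frac{\E\langle\hat\beta,\beta\rangle}{N^2}=p+\frac{\E\langle\hat\beta-\beta,\beta\rangle}{N^2}\ge p\Big(1-\frac{\sqrt\kappa}N\Big).
\]
Combining the two bounds gives $1/\kappa\le(\sqrt{\rho'}+1/N)^2\le\rho'+3/N$. Now $R=o(\log N)$ and $R\ge1/p\ge N^{-1/2}$, so $e^{3R}/N=o(\min\{1,R\})$. Hence $1-1/\kappa\ge e^{-(2+o(1))R}$, which is the lower bound.

\paragraph{Equality.}
Take the library consisting of addition, subtraction, and multiplication by the constants in~\eqref{eq:constants}, with $\delta\to0$ slowly. The map $\varphi(Y)=S_0Y$ from Appendix~\ref{app:upper} is a program of size $m$ with at most $Kp\le m/p$ outputs. The estimator of Theorem~\ref{thm:upper} is a linear function of it. \qed

\end{document}
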